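# Endogeneity Identifies Measurement Error in the Dependent Variable: Quantile Effects without Linearity or Common Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile effects on a mismeasured outcome are known to be identified from a single measurement when the quantile function is linear in the regressors. This paper shows that endogeneity can take the place of linearity. We study the triangular model $Y=g(X,U)+\varepsilon$, in which $g$, the copula of the rank and the control variable, and the law of $\varepsilon$ are all unknown. The error law may vary with $X$, and the instrument may range over an arbitrarily short interval. Under completeness of the copula and regularity conditions, all three components are identified unless $g$ is a location–scale model or a periodic perturbation of one. If the error is independent of $X$, only location models and their periodic perturbations are excluded. Both exceptions are sharp. The identification result extends to the instrumental variable quantile model with a binary treatment. We also give a consistent two-step estimator that parametrizes none of the three components.

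**Keywords:** Measurement error, quantile structural function, control variable, completeness, rank invariance.

## 1 Introduction

Quantile methods are used to learn how the effect of a treatment varies across the outcome distribution. They are sensitive to noise in the outcome, because the quantiles of a noisy report differ from those of the true variable even when the noise is independent and has mean zero.

Hausman, Liu, Luo and Palmer (2021) showed that the true quantile coefficients can still be recovered when the regressors are exogenous and the quantile function is linear. Su (2026) extended this result to an endogenous regressor, linking the latent rank to a control variable by a copula. That extension rests on three restrictions. The quantile function is exactly linear at every quantile. The error has the same distribution at every value of the regressors. Finally, the instrument moves the control variable over its whole support while the regressors are held fixed.

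Linearity is the most consequential of these. In an exogenous model without a restriction on functional form, the observed conditional quantiles together with zero error always fit the data. The correction for measurement error therefore comes entirely from the functional form. One would like to know whether anything else in the data distinguishes true heterogeneity from noise.

This paper shows that the copula, a nuisance parameter in Su's model, makes that distinction. Each value of the control variable defines a subpopulation with its own distribution of ranks. A change in treatment moves the true outcomes of all these subpopulations by one increasing map. Noise destroys this property of the distributions. We prove that, outside an explicit exceptional family, exactly one deconvolution restores it.

The main result, Theorem 2.1, removes all three restrictions. In their place it requires a complete copula, smooth treatment maps, and regular decay of the error's characteristic function. The Gaussian, Clayton, Gumbel and Frank copulas qualify at any nonzero level of dependence. The theorem characterizes the structural functions that are identified whatever the error law may be. In particular, one monotone, nonconstant quantile treatment effect suffices when the error is independent of the regressors.

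Three further results follow. Theorem 2.2 covers a binary treatment in the model of Chernozhukov and Hansen (2005), with no selection equation. Theorem 2.3 shows that, without completeness, two suitably ordered values of the control variable detect measurement error and identify its scale. Theorem 4.1 establishes consistency of a fully nonparametric estimator.

The paper belongs to the literature on nonlinear models with mismeasured outcomes. Callaway, Li, Murtazashvili and Tsyawo (2026) use the linear quantile argument for two-sided measurement error, and note in their Remark 3 that it fails when the error law depends on the covariates. Breunig and Martin (2020) allow nonclassical outcome error and study a regression function. Nonparametric results for latent outcome distributions typically use additional measurements, such as a panel in Evdokimov (2010) or two proxies in Shin (2026). We use one measurement of the outcome and the instrument already needed for endogeneity.

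The closest result outside econometrics is due to Gassiat, Le Corff and Lehéricy (2022). They identify an unknown noise law from dependence between two components of a signal, provided that the signal is known to have lighter than Gaussian tails. We place no restriction on the tails of the latent outcome. Theorem 2.1(c) shows that dependence alone is then insufficient, and that the form of the treatment effect decides identification.

Several ideas used here have precedents. Completeness is used to obtain an operator identity, as in Hu and Schennach (2008). Schennach and Hu (2013) establish identification outside an explicit exceptional family for a mismeasured regressor. Chaining local comparisons to avoid large support comes from Torgovitsky (2015) and D'Haultfœuille and Février (2015). Dong and Shen (2018) and Frandsen and Lefgren (2018) test rank similarity by comparing rank distributions within subpopulations. The new ingredient is Lemma A.1, which determines when convolution can carry one monotone treatment map into another.

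Section 2 presents the model and the identification results. Section 3 defines the estimator, Section 4 proves its consistency, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** The image of a measure $\mu$ under $f$ is $f_\#\mu$, and $\mathcal F\mu(s)=\int e^{isy}\mu(dy)$. The length of an interval $I$ is $|I|$. Primes on functions denote derivatives. A family of finite signed measures on an open interval is *complete* if zero is the only bounded continuous function that integrates to zero against every member.

## 2 Model and Identification

We observe $(Y,X,Z)$, where

$$Y=g(X,U)+\varepsilon,\qquad U\sim\mathcal U(0,1),\tag{2.1}$$

and $g(x,\cdot)$ is strictly increasing. Thus $g$ is the quantile structural function, and $g(x',u)-g(x,u)$ is a quantile treatment effect (QTE). Su (2026) studies the case $g(x,u)=x^\top\beta(u)$.

Write $X=(X_1,Z_1)$ and $Z=(Z_1,Z_2)$. The first stage is $X_1=h(Z,\eta)$, where $h$ is strictly increasing in a continuously distributed scalar $\eta$, and $Z$ is independent of $(U,\eta)$. By Imbens and Newey (2009), $V=F_{X_1|Z}(X_1|Z)$ is uniform, and $X$ is independent of $U$ given $V$.

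The error has conditional mean zero and is independent of $(U,V,Z)$ given $X$. Let $\nu_x$ be its law given $X=x$, and let $\phi_x=\mathcal F\nu_x$. We call the errors *classical* if $\nu_x$ does not depend on $x$. Let $\pi_v$ be the law of $U$ given $V=v$. A *structure* is a triple $\theta=(g,\nu,\pi)$. Define

$$I_x=g(x,(0,1)),\qquad T_{xx'}=g(x',\cdot)\circ g(x,\cdot)^{-1},\qquad \mu_{x,v}=g(x,\cdot)_\#\pi_v .$$

The treatment map $T_{xx'}:I_x\to I_{x'}$ sends the true outcome at $x$ to the true outcome at $x'$.

**Proposition 2.1 (Observable Implication).** *The characteristic function of $Y$ given $(X,V)=(x,v)$ is*

$$\phi_\theta(s|x,v)=\phi_x(s)\,\mathcal F\mu_{x,v}(s).\tag{2.2}$$

*Moreover, for every $v$,*

$$\mu_{x',v}=(T_{xx'})_\#\,\mu_{x,v}.\tag{2.3}$$

For a single $v$, (2.3) has no content, since any two continuous distributions with interval supports are related by an increasing map. The restriction is that the map does not depend on $v$.

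### 2.1 Nonparametric Identification

**Assumption 1 (Restrictions on the design).** The regressors take values in a locally compact set $\mathcal X\subseteq\mathbb R^{d_x}$. There is a set $\mathcal S\subseteq\mathcal X\times(0,1)$ of probability one, contained in the support of $(X,V)$, with the following properties.

(a) Each section $\mathcal V(x)=\{v:(x,v)\in\mathcal S\}$ is nonempty and open.

(b) Call $x$ and $x'$ *linked* if $\mathcal V(x)\cap\mathcal V(x')\neq\emptyset$. Any two points of $\mathcal X$ are joined by a finite chain of links.

For example, let $X=Z+\eta$, with $\eta$ normal and $Z$ uniform on an arbitrarily short interval. Assumption 1 holds, although common support fails at every $x$.

**Assumption 2 (Restrictions on $g$).**

(a) $g$ is continuous on $\mathcal X\times(0,1)$ and strictly increasing in $u$.

(b) Every $T_{xx'}$ is infinitely differentiable.

Part (b) holds if each $g(x,\cdot)$ is smooth on $(0,1)$ with positive derivative. The intervals $I_x$ are unknown and may be bounded or unbounded.

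**Assumption 3 (Restrictions on the error).** The map $x\mapsto\nu_x$ is weakly continuous, and each $\nu_x$ belongs to the following class $\mathcal E$. A law is in $\mathcal E$ if it has mean zero and its characteristic function $\phi$ has no zeros and satisfies

$$\big|\log|\phi(s)|+\omega(s)\big|\le N\log(2+|s|),\qquad |\phi'(s)|\le(2+|s|)^N|\phi(s)|\tag{2.4}$$

for some $N$ and some finite, possibly empty, sum $\omega(s)=\sum_jc_j|s|^{\alpha_j}$ with $c_j\in\mathbb R$ and $\alpha_j>0$.

Neither $N$ nor $\omega$ is known. The class follows the division into ordinary smooth and supersmooth errors in Fan (1991). We call a law *ordinary smooth* if $\omega=0$, in which case (2.4) amounts to a polynomial lower bound on $|\phi|$. The class contains the point mass at zero and the normal, Laplace, logistic, centered gamma and finite-mean Student laws. It is closed under convolution.

**Assumption 4 (Restrictions on the copula).**

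(a) The map $v\mapsto\pi_v$ is weakly continuous.

(b) For each linked pair, $\{\pi_v:v\in\mathcal V(x)\cap\mathcal V(x')\}$ is complete.

**Proposition 2.2 (Complete Copulas).** *The family $\{\pi_v:v\in J\}$ is complete for every nonempty open interval $J\subseteq(0,1)$ in each of the following cases.*

*(a) The copula is Gaussian with $0<|\rho|<1$.*

*(b) The copula is Archimedean with generator $\psi(t)=\mathbb Ee^{-tW}$, where $W>0$ and the support of $W$ has an accumulation point in $(0,\infty)$ or contains every positive integer.*

Case (b) includes the positively dependent Clayton, Gumbel and Frank copulas, for which $W$ is gamma, positive stable and logarithmic, respectively (Marshall and Olkin, 1988). Reflection in $u$ gives negatively dependent examples.

A structure is *admissible* if it satisfies Assumptions 2–4. Two structures are *observationally equivalent* if they generate the same law of $(Y,X,V)$.

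**Definition.** The function $g$ is of *location–scale type* if, for some $x_0$ and with $q=g(x_0,\cdot)$,

$$g(x,u)=\lambda_x\,q(u)+a_x(q(u)),\qquad\lambda_x>0,\tag{2.5}$$

where either (i) every $a_x$ is constant, or (ii) $I_{x_0}$ is unbounded and the functions $a_x$ have a common period. It is of *location type* if this holds with $\lambda_x\equiv1$.

**Theorem 2.1 (Nonparametric Global Identification).** *Let Assumption 1 hold.*

*(a) If $\theta$ is admissible and $g$ is not of location–scale type, no other admissible structure is observationally equivalent to $\theta$.*

*(b) If $\theta$ is admissible with classical errors and $g$ is not of location type, no other admissible structure with classical errors is observationally equivalent to $\theta$.*

*(c) Let $(g,\pi)$ satisfy Assumptions 2 and 4. If $g$ is of location–scale type, there is a $\nu$ such that $(g,\nu,\pi)$ is admissible and is observationally equivalent to an admissible structure with $\tilde g\ne g$. If $g$ is of location type, both structures can be given classical errors.*

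The proof compares two candidate structures through the ratio of their error characteristic functions. This ratio defines a generalized convolution kernel, which need not be positive or even a measure. Completeness shows that convolution with these kernels carries one treatment map into the other. Differentiating this identity shows that every distance between two points of a kernel's support is a period of $T_{xx'}'$. Outside (2.5), the kernels must then be point masses at zero.

**Remark 1.** The exceptions are easy to exclude. If one QTE is monotone and nonconstant in $u$, then $g$ is not of location type. If one treatment map is convex or concave and is not affine, then $g$ is not of location–scale type.

Consider a bounded linear model with an intercept and a full-rank design. Location type means that all slope coefficients are constant in $u$, which Assumption 2(b) of Su (2026) already excludes. Location–scale type means that the curve $u\mapsto\beta(u)$ lies on a straight line. The coefficients $(1+3u-u^2,e^u,\sqrt u)$ used in Su's simulations do not. With the Gaussian copula of that design, they are identified under every error specification satisfying Assumption 3, without knowledge of linearity.

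**Remark 2.** Some dependence between $U$ and $V$ is necessary. Under independence, the conditional quantile function of $Y$ given $X$, combined with zero error, reproduces the data. Theorem 2.1 therefore does not contain the linear identification theorems, which also cover exogenous regressors.

### 2.2 Binary Treatment

Let $D\in\{0,1\}$ and $Y=g(D,U)+\varepsilon$. Suppose that $U$ is uniform and independent of $Z$, and that $\varepsilon$ is independent of $(U,Z)$ given $D$. This is the model of Chernozhukov and Hansen (2005) with a mismeasured outcome. No control variable is available.

**Theorem 2.2 (Instrumental Variable Quantile Model).** *Consider the structures that satisfy Assumptions 2 and 3 with $\mathcal X=\{0,1\}$ and the following condition for bounded continuous $f$:*

$$\mathbb E[f(U)D\mid Z]\text{ is almost surely constant}\quad\Longrightarrow\quad f\equiv0.\tag{2.6}$$

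*Within this class, the law of $(Y,D,Z)$ identifies $(g,\nu_0,\nu_1)$ if $g$ is not of location–scale type. Within the subclass with classical errors, it does so if $g$ is not of location type.*

For example, let $D=\mathbf 1\{V\le p(Z)\}$ with $Z$ independent of $(U,V)$. The conditional expectation in (2.6) is $\int_0^{p(Z)}\int f\,d\pi_v\,dv$. Hence (2.6) holds for the copulas of Proposition 2.2 whenever the support of $p(Z)$ contains an interval.

### 2.3 Identification without Completeness

We return to the triangular model. Completeness serves to compare arbitrary pairs of error laws. When the candidates are ordered by convolution, two values of the control variable suffice.

**Assumption 5 (Monotone dependence and effects).** Assumptions 2(a) and 4(a) hold. The errors are classical, with mean zero and a characteristic function without zeros. Each $\pi_v$ has a positive density $c(\cdot|v)$. For some $x_0,x_1$ and some $v_0,v_1\in\mathcal V(x_0)\cap\mathcal V(x_1)$, both $g(x_1,u)-g(x_0,u)$ and $c(u|v_1)/c(u|v_0)$ are strictly monotone in $u$.

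Define the observable concordance $\varrho(x)=\mathbb E\operatorname{sgn}(Y_1-Y_0)$, where $Y_0$ and $Y_1$ are independent and $Y_j$ has the law of $Y$ given $(X,V)=(x,v_j)$.

**Theorem 2.3 (Detection and Scale Identification).** *Let Assumption 1 hold.*

*(a) Under Assumption 5, $\varrho(x_0)=\varrho(x_1)$ if $\varepsilon=0$, and $\varrho(x_0)\ne\varrho(x_1)$ if $\varepsilon$ is continuously distributed.*

*(b) Suppose that two observationally equivalent structures satisfy Assumption 5, and that $\nu=\tilde\nu*\kappa$ for a probability measure $\kappa$. Then they are equal.*

A variable $\varepsilon_0$ is self-decomposable if, for each $b\in(0,1)$, it has the law of $b\varepsilon_0$ plus an independent variable (Sato, 1999). Normal, Laplace and logistic variables are examples. If $\varepsilon=\sigma\varepsilon_0$ with a known law of this kind, part (b) identifies $\sigma\ge0$, together with the nonparametric $g$ and $\pi$.

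## 3 Estimation

Let $\{(Y_i,X_i,Z_i)\}_{i=1}^n$ be a random sample from the triangular model with structure $\theta_0$. Let $d$ metrize locally uniform convergence of $g$, $x\mapsto\nu_x$ and $v\mapsto\pi_v$, with the Lévy metric on probability laws. As in Newey and Powell (2003), we regularize by compactness.

**Assumption 6 (Parameter and sieve spaces).** The set $\Theta$ is $d$-compact and contains $\theta_0$. Its members satisfy Assumptions 2, 3 and 4(a), have ordinary smooth errors, and have every $\pi_v$ of full support in $(0,1)$. The sieves $\Theta_n\subseteq\Theta$ are closed, and $\inf_{\theta\in\Theta_n}d(\theta,\theta_0)\to0$.

The Arzelà–Ascoli and Prokhorov theorems supply infinite-dimensional sets of this kind. One can fix local bounds on $g$, its $u$-derivatives and $1/\partial_ug$, together with moduli of continuity in $x$ and $v$. One then adds a variance bound, a polynomial lower bound on $|\phi_x|$, and positive integrable envelopes above and below each copula density.

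The first step produces estimates $\hat V_i\in(0,1)$.

**Assumption 7 (First stage).** $n^{-1}\sum_i|\hat V_i-V_i|\xrightarrow{p}0$.

Both first-stage estimators in Su (2026) meet this requirement under the conditions given there, after truncation to $[1/n,1-1/n]$.

The second step matches (2.2) to the data. For $s\in\mathbb R$ and $t\in\mathbb R^{d_x+1}$, put

$$\hat G_n(\theta;s,t)=\frac1n\sum_{j=1}^n\big\{e^{isY_j}-\phi_\theta(s|X_j,\hat V_j)\big\}e^{it^\top(X_j,\hat V_j)}.$$

With $\Gamma$ the standard normal law on $\mathbb R^{d_x+2}$, define

$$\hat\theta_n\in\arg\min_{\theta\in\Theta_n}\hat Q_n(\theta),\qquad\hat Q_n(\theta)=\int|\hat G_n(\theta;s,t)|^2\,d\Gamma(s,t).$$

## 4 Asymptotic Properties

Completeness is not preserved under limits, so Assumption 6 does not impose it on the members of $\Theta$. We therefore need identification against rivals whose copulas may be incomplete.

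**Assumption 8 (True structure).** The structure $\theta_0$ is admissible, and one of the following holds.

(a) Every $I_x$ of $\theta_0$ is unbounded, and $g_0$ is not of location–scale type.

(b) All members of $\Theta$ have classical errors, and the true QTE is strictly monotone in $u$ for some linked pair.

**Lemma 4.1 (Identification in $\Theta$).** *Under Assumptions 1, 6 and 8, no other member of $\Theta$ is observationally equivalent to $\theta_0$.*

**Theorem 4.1 (Consistency).** *Under Assumptions 1 and 6–8, $d(\hat\theta_n,\theta_0)\xrightarrow{p}0$. In particular, the estimated quantile structural function is uniformly consistent on compact subsets of $\mathcal X\times(0,1)$.*

The proofs are in Appendix C. We do not obtain convergence rates or a limiting distribution.

## 5 Conclusion

With a complete copula, the triangular model separates measurement error from true heterogeneity without linearity, common support or a common error law. Within the admissible class, the structural functions for which this can fail are exactly those of location–scale type, or of location type when errors are classical. Rates of convergence and inference remain open. So does the question of whether the decay condition (2.4) can be dropped.

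## References

Breunig, C. and S. Martin (2020). Nonclassical measurement error in the outcome variable. arXiv:2009.12665.

Callaway, B., T. Li, I. Murtazashvili and E. S. Tsyawo (2026). Distributional effects with two-sided measurement error: An application to intergenerational income mobility. arXiv:2107.09235.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Dong, Y. and S. Shen (2018). Testing for rank invariance or similarity in program evaluation. *Review of Economics and Statistics* 100.

Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

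Frandsen, B. and L. Lefgren (2018). Testing rank similarity. *Review of Economics and Statistics* 100.

Gassiat, É., S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.

Hausman, J., H. Liu, Y. Luo and C. Palmer (2021). Errors in the dependent variable of quantile regression models. *Econometrica* 89.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Imbens, G. and W. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Marshall, A. and I. Olkin (1988). Families of multivariate distributions. *Journal of the American Statistical Association* 83.

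Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Schennach, S. and Y. Hu (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association* 108.

Shin, M. (2026). Distributional treatment effect with latent rank invariance. arXiv:2403.18503.

Su, X. (2026). Endogenous quantile regression with measurement error in dependent variable. arXiv:2605.20601.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

## 6 Appendix

### Appendix A: Convolutions and Monotone Maps

Let $T:I_0\to I_1$ and $\tilde T:\tilde I_0\to\tilde I_1$ be increasing $C^\infty$ diffeomorphisms between open intervals. Let $(\mu_{0w})$ and $(\tilde\mu_{0w})$ be families of finite signed measures on $I_0$ and $\tilde I_0$, with a common index $w$. Put $\mu_{1w}=T_\#\mu_{0w}$ and $\tilde\mu_{1w}=\tilde T_\#\tilde\mu_{0w}$. Throughout this appendix we assume

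$$\mathcal F\tilde\mu_{jw}=m_j\,\mathcal F\mu_{jw}\qquad\text{for all $w$ and }j=0,1,\tag{A.1}$$

where $m_j\in C^1(\mathbb R)$, $m_j(0)=1$ and $m_j'(0)=0$. A family has *full support* if there is no nonempty open subinterval on which all its members vanish. Complete families have full support, and completeness is preserved by homeomorphisms.

When $m_j$ is polynomially bounded, it defines a Schwartz distribution $k_j$ by

$$\langle k_j,a\rangle=\frac1{2\pi}\int m_j(s)\hat a(s)\,ds,\qquad \hat a(s)=\int e^{-isy}a(y)\,dy,\qquad a\in C_c^\infty(\mathbb R).$$

Let $K_j\neq\emptyset$ be its support, and put $M_ja(y)=\langle k_j,a(y+\cdot)\rangle$. By the Riemann–Lebesgue lemma, $M_ja$ is continuous and vanishes at infinity. Fourier inversion and (A.1) give

$$\int a\,d\tilde\mu_{jw}=\int M_ja\,d\mu_{jw}.\tag{A.2}$$

If $k_1$ is the image of $k_0$ under $t\mapsto\lambda t+t_*$, then $m_1(s)=e^{ist_*}m_0(\lambda s)$. Differentiating at zero gives $t_*=0$, so that

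$$m_1(s)=m_0(\lambda s).\tag{A.3}$$

We use three standard facts (Hörmander, 1990, Chapters 2 and 3). A pairing with a smoothly parametrized test function, supported in a fixed compact set, may be differentiated in the parameter. A distribution on an interval with zero derivative is constant. A distribution supported at a point is a finite combination of derivatives of the point mass.

**Lemma A.1.** *Suppose that $m_0$ and $m_1$ are polynomially bounded, $(\mu_{0w})$ is complete, and $(\tilde\mu_{0w})$ has full support.*

*(a) The set $I_0+K_0$ is a dense subset of $\tilde I_0$.*

*(b) There is an increasing bijection $S:K_0\to K_1$ such that*

$$\tilde T(y+t)=T(y)+S(t)\qquad(y\in I_0,\ t\in K_0).$$

*In particular, $m_0\equiv m_1\equiv1$ implies $\tilde I_0=I_0$ and $\tilde T=T$.*

*(c) If $T$ is affine with slope $\lambda$, then so is $\tilde T$, and (A.3) holds.*

*(d) If $T$ is not affine, the distances between distinct points of $K_0$ are bounded away from zero, and*

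$$k_0=\sum_{t\in K_0}c_t\delta_t,\qquad k_1=\sum_{t\in K_0}c_t\delta_{S(t)},\qquad c_t\ne0.$$

*If $K_0$ is a single point, then $m_0\equiv m_1\equiv1$. If it has at least two points and $I_0$ is unbounded, then (A.3) holds for some $\lambda>0$, and*

$$T(y+\ell)=T(y)+\lambda\ell\qquad(\ell\in K_0-K_0;\ y,\,y+\ell\in I_0).\tag{A.4}$$

**Proof.**

*Step 1: Supports.* Let $a$ be a test function supported outside the closure of $\tilde I_j$. By (A.2) and completeness, $M_ja=0$ on $I_j$. Hence $I_j+K_j$ lies in the closure of $\tilde I_j$. Since $I_j+K_j$ is open,

$$I_j+K_j\subseteq\tilde I_j,\qquad j=0,1.\tag{A.5}$$

Suppose an open interval $J\subseteq\tilde I_0$ misses $I_0+K_0$. Then $M_0a=0$ on $I_0$ for all $a\in C_c^\infty(J)$. By (A.2), every $\tilde\mu_{0w}$ vanishes on $J$, contrary to full support. This proves (a).

*Step 2: An identity between the kernels.* For $a\in C_c^\infty(\tilde I_1)$, the function $a\circ\tilde T$, extended by zero, is a test function. Applying (A.2) twice,

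$$\int M_0(a\circ\tilde T)\,d\mu_{0w}=\int a\,d\tilde\mu_{1w}=\int(M_1a)\circ T\,d\mu_{0w}.$$

By completeness, $M_0(a\circ\tilde T)=(M_1a)\circ T$ on $I_0$.

For $y\in I_0$, define $S_y(t)=\tilde T(y+t)-T(y)$. This is an increasing diffeomorphism from $\tilde I_0-y$ onto $\tilde I_1-T(y)$. By (A.5), these intervals contain $K_0$ and $K_1$, respectively. Taking $a=b(\cdot-T(y))$ gives

$$\langle k_0,b\circ S_y\rangle=\langle k_1,b\rangle\qquad\big(b\in C_c^\infty(\tilde I_1-T(y))\big).\tag{A.6}$$

In particular, $S_y(K_0)=K_1$.

*Step 3: Differentiation in $y$.* A fixed $b$ remains admissible in (A.6) when $y$ varies slightly, and the supports of $b\circ S_y$ stay in a compact set. The right side does not depend on $y$, so

$$\big\langle k_0,\{\tilde T'(y+\cdot)-T'(y)\}\,b'\circ S_y\big\rangle=0.$$

Put $p=1/T'$ and $\tilde p=1/\tilde T'$. Every $\chi\in C_c^\infty(\tilde I_0-y)$ has the form $b\circ S_y$, with $\chi'=\tilde T'(y+\cdot)\,b'\circ S_y$. Dividing the last display by $T'(y)$ therefore gives

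$$\big\langle k_0,\{p(y)-\tilde p(y+\cdot)\}\chi'\big\rangle=0.$$

Hence there is a number $C(y)$ such that

$$\{p(y)-\tilde p(y+\cdot)\}\,k_0=C(y)\quad\text{on }\tilde I_0-y.\tag{A.7}$$

Testing locally against a fixed function of integral one shows that $C$ is smooth.

*Step 4: The constant is zero.* Suppose $C\ne0$ on an open interval $J\subseteq I_0$. For $y\in J$, (A.7) implies $\tilde I_0-y\subseteq K_0$, and (A.5) gives the reverse inclusion. Thus $K_0$ is both open and closed, and $K_0=\tilde I_0=\mathbb R$.

Let $r_y(t)=\{p(y)-\tilde p(y+t)\}/C(y)$, so that $r_yk_0=1$. For $y,z\in J$,

$$r_y=r_y(r_zk_0)=r_z(r_yk_0)=r_z.$$

Call this common function $r$. Then $\tilde p'(y+t)=-C(y)r'(t)$. The left side has the same derivative in $y$ as in $t$, so $C'(y)r'(t)=C(y)r''(t)$. Fixing $y$ gives $r''=\gamma r'$ for a constant $\gamma$.

If $\gamma=0$, then $\tilde p$ is affine and positive on $\mathbb R$, hence constant, and $r$ is constant too. In all cases, therefore, $r(t)=A+Be^{\gamma t}$.

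Choose a test function $\chi$ of integral one, and put $\chi_\gamma(t)=e^{\gamma t}\chi(t)$. For every $z$,

$$1=\langle rk_0,\chi(\cdot-z)\rangle=A\,M_0\chi(-z)+Be^{\gamma z}M_0\chi_\gamma(-z).$$

Let $|z|\to\infty$ in a direction in which $e^{\gamma z}$ stays bounded. The right side tends to zero, a contradiction. Hence $C\equiv0$.

A smooth function that annihilates $k_0$ vanishes on its support. Equation (A.7) now gives

$$\tilde T'(y+t)=T'(y)\qquad(y\in I_0,\ t\in K_0).\tag{A.8}$$

For $t\in K_0$, the value $S_y(t)$ thus does not depend on $y$. Call it $S(t)$. This proves (b), whose last assertion follows from (a) with $K_0=K_1=\{0\}$.

*Step 5: Affine $T$.* If $T'\equiv\lambda$, then (A.8) and (a) give $\tilde T'\equiv\lambda$. Thus $S_y$ is affine with slope $\lambda$. By (A.6), $k_1$ and the affine image of $k_0$ agree on an open set containing both supports, so they are equal. This proves (c).

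*Step 6: Nonaffine $T$.* Let $t,t'\in K_0$ and $\ell=t'-t$. By (A.8), whenever $y,y+\ell\in I_0$,

$$T'(y+\ell)=\tilde T'(y+t')=T'(y).$$

If there were arbitrarily small nonzero $\ell$, this would give $T''\equiv0$. So the points of $K_0$ are uniformly separated, and each point of $K_1=S_y(K_0)$ is isolated.

For test functions supported near $t\in K_0$, write $\langle k_0,\chi\rangle=\sum_{j\le n}e_j\chi^{(j)}(t)$ with $e_n\neq0$. Given two values of $y$, choose $b$ with sufficiently small support and equal to $(z-S(t))^n/n!$ near $z=S(t)$. At both values, (A.6) and (A.8) give

$$e_nT'(y)^n=\langle k_1,b\rangle.$$

Since $T'$ is positive and nonconstant, $n=0$. This proves the formula for $k_0$, and (A.6) gives the formula for $k_1$. If $K_0$ is one point, each $m_j$ has the form $ce^{ist}$, and the normalization at zero forces $m_j\equiv1$.

Finally, let $I_0$ be unbounded and let $t<t'$ belong to $K_0$. Part (b) gives

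$$T(y+t'-t)-T(y)=S(t')-S(t).$$

By iteration and monotonicity, $T(y)/y$ tends to $\{S(t')-S(t)\}/(t'-t)$ at an infinite end of $I_0$. This ratio is therefore the same positive number $\lambda$ for all pairs. Hence $S$ is affine on $K_0$ with slope $\lambda$, and (A.3) and (A.4) follow. ∎

**Lemma A.2.** *Suppose that both $(\mu_{0w})$ and $(\tilde\mu_{0w})$ are complete, and that each $m_j$ is a ratio of characteristic functions of laws in $\mathcal E$. Then (A.3) holds for some $\lambda>0$, and at least one of the following is true.*

*(A) $m_0\equiv m_1\equiv1$.*

*(B) $T$ is affine with slope $\lambda$.*

*(C) $I_0$ is unbounded, $m_0$ is polynomially bounded, $K_0$ has at least two points, and (A.4) holds.*

**Proof.** The difference of two functions $\omega$ in (2.4) is either zero or asymptotic to a nonzero multiple of a positive power of $|s|$. Each $m_j$ is therefore of one of three kinds:

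- *moderate*, if $m_j$ and $1/m_j$ are polynomially bounded;
- *decaying*, if $m_j$ decreases faster than every power;
- *growing*, if $1/m_j$ is decaying.

If $m_j$ is decaying, (2.4) gives $m_j,m_j'\in L^2$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $k_j$ is then an integrable function. The hypotheses are symmetric under exchanging the two structures, which replaces $m_j$ by $1/m_j$.

*Case 1: One ratio is decaying and the other is growing.* By symmetry, let $m_0$ be decaying. Then $\tilde\mu_{0w}=k_0*\mu_{0w}$. Let $f_s=e^{is\tilde T}$ on $\tilde I_0$ and $f_s=0$ elsewhere. Equation (A.1) for $j=1$ becomes

$$\int\Big\{m_1(s)e^{isT(y)}-\int k_0(t)f_s(y+t)\,dt\Big\}\mu_{0w}(dy)=0.$$

The expression in braces is bounded and continuous in $y$, so it vanishes by completeness. Thus $|m_1(s)|\le\|k_0\|_1$ for all $s$, a contradiction.

*Case 2: Neither ratio is growing.* Lemma A.1 applies, and gives (B) if $T$ is affine. Otherwise both kernels are atomic, so both ratios are moderate. Lemma A.1(a) then applies in both directions and yields

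$$|I_0|+\operatorname{diam}K_0\le|\tilde I_0|\le|I_0|.$$

Hence $K_0$ is a single point or $I_0$ is unbounded. Lemma A.1(d) gives (A) or (C).

*Case 3: Some ratio is growing and neither is decaying.* Apply Lemma A.1 with the structures exchanged. One of the two kernels is now an integrable function, which rules out the atomic form in (d). So $\tilde T$ is affine, and part (c) gives (B) and (A.3). ∎

### Appendix B: Proofs of Results in Section 2

**Proof of Proposition 2.1.** Given $(X,V)=(x,v)$, the variables $U$ and $\varepsilon$ are independent with laws $\pi_v$ and $\nu_x$. This gives (2.2). Equation (2.3) follows from $g(x',\cdot)=T_{xx'}\circ g(x,\cdot)$. ∎

**Proof of Proposition 2.2.** Let $f$ be bounded and continuous, with $\int f\,d\pi_v=0$ for $v\in J$.

(a) The convolution of $f\circ\Phi$ with the $N(0,1-\rho^2)$ density vanishes on the interval $\rho\Phi^{-1}(J)$. It is real analytic, so it vanishes everywhere. The normal characteristic function has no zeros, hence $f=0$.

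(b) Given $V=\psi(b)$, the density of $\psi^{-1}(U)$ at $a>0$ is proportional to $\mathbb E[W^2e^{-W(a+b)}]$. Put

$$L(w)=\int_0^\infty f(\psi(a))e^{-wa}\,da,$$

so that $|wL(w)|\le\|f\|_\infty$. The Laplace transform $b\mapsto\mathbb E[W^2L(W)e^{-Wb}]$ is analytic for $b>0$ and vanishes on an interval. By uniqueness of Laplace transforms, $L$ vanishes on the positive support of $W$.

If this set has an accumulation point in $(0,\infty)$, analyticity gives $L\equiv0$, so $f=0$. If it contains every positive integer, all moments of $z\mapsto f(\psi(-\log z))$ on $(0,1)$ vanish, and again $f=0$. ∎

**Proof of Theorem 2.1(a) and (b).** Let $\tilde\theta$ be admissible and observationally equivalent to $\theta$, and put $m_x=\phi_x/\tilde\phi_x$. The zero means give $m_x'(0)=0$. Since (2.2) is continuous in $(x,v)$ under both structures,

$$\mathcal F\tilde\mu_{x,v}=m_x\,\mathcal F\mu_{x,v}\qquad\text{for all }(x,v)\in\mathcal S.$$

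Lemma A.2 applies to each linked pair, with index $v\in\mathcal V(x)\cap\mathcal V(x')$. It gives $m_{x'}(s)=m_x(\lambda_{xx'}s)$. By Assumption 1(b), either every $m_x$ is identically one or none is.

Suppose none is. A continuous function with $m(0)=1$ that is invariant under a nontrivial dilation equals one, as iteration toward zero shows. For any base point $x_0$, there are therefore unique $\lambda_x>0$ with $m_x(s)=m_{x_0}(\lambda_xs)$, and $\lambda_{xx'}=\lambda_{x'}/\lambda_x$. If both structures have classical errors, $\lambda_x\equiv1$.

If every link satisfies (B), composition along chains shows that $T_{x_0x}$ is affine with slope $\lambda_x$. This is case (i) of (2.5).

Otherwise some link satisfies (C), and we take its first point as $x_0$. Then $I_{x_0}$ is unbounded, all $m_x$ are polynomially bounded, and their kernels have supports $K_x=\lambda_xK_{x_0}$. Choose $\ell>0$ in $K_{x_0}-K_{x_0}$. Every link, whether it satisfies (B) or (C), obeys

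$$T_{xx'}(y+\lambda_x\ell)=T_{xx'}(y)+\lambda_{x'}\ell$$

whenever both arguments lie in $I_x$. Composing gives $T_{x_0x}(y+\ell)=T_{x_0x}(y)+\lambda_x\ell$, which is case (ii) of (2.5).

Both cases contradict the hypothesis on $g$. Hence $m_x\equiv1$ for all $x$. It follows that $\tilde\nu=\nu$ and that $\tilde\mu_{x,v}=\mu_{x,v}$ on $\mathcal S$. By Lemma A.1(b), the treatment maps agree on every link.

To finish, note that the treatment maps then agree for all pairs, by composition. Fix $x'$. For almost every $v$ there is an $x$ with $(x,v)\in\mathcal S$, and (2.3) gives

$$\tilde\mu_{x',v}=(T_{xx'})_\#\mu_{x,v}=\mu_{x',v}.$$

Integrating over $v$ gives a single law whose quantile function is both $g(x',\cdot)$ and $\tilde g(x',\cdot)$. Thus $\tilde g=g$. Then $\tilde\pi_v=\pi_v$ for almost every $v$, and for every $v$ by continuity. ∎

**Proof of Theorem 2.1(c).** In (2.5), $\lambda_x$ is continuous in $x$. Indeed, it equals $\{g(x,u')-g(x,u)\}/\{q(u')-q(u)\}$ for fixed $u<u'$, chosen in case (ii) so that the denominator is the period.

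Let $B$ be a nondegenerate variable independent of $(U,V,Z)$, to be specified, and set

$$\varepsilon=\lambda_X(B-\mathbb EB),\qquad R=q(U)+B,\qquad\tilde U=F_R(R).$$

In case (i), take $B$ standard normal. Then $Y=\lambda_XR+a_X$. The same $Y$ is generated without error by $\tilde g(x,u)=\lambda_xF_R^{-1}(u)+a_x$ and the rank $\tilde U$. To check completeness, suppose that $f$ is bounded and continuous and $\mathbb E[f(R)|V=v]=0$ on $\mathcal V(x)\cap\mathcal V(x')$. By Assumption 4(b), $\mathbb Ef(y+B)=0$ on $I_{x_0}$. The argument for Proposition 2.2(a) gives $f=0$.

In case (ii), choose the sign of the period $\ell$ so that $I_{x_0}+\ell\subseteq I_{x_0}$. Let $B$ equal $0$ or $\ell$ with probabilities $2/3$ and $1/3$. Its characteristic function has modulus at least $1/3$, so the error laws lie in $\mathcal E$. The function $F_R$ is a homeomorphism from $I_{x_0}$ onto $(0,1)$, and periodicity gives

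$$Y=T_{x_0X}(R)-\lambda_X\ell/3.$$

Thus $\tilde g(x,u)=T_{x_0x}(F_R^{-1}(u))-\lambda_x\ell/3$ generates $Y$ without error. If $f$ is as above, Assumption 4(b) gives $2f(y)+f(y+\ell)=0$ on $I_{x_0}$. Then $|f(y+n\ell)|=2^n|f(y)|$, and boundedness forces $f=0$.

In both cases the rival's treatment maps are smooth and the continuity requirements hold, so the rival is admissible. Also $\tilde g(x_0,\cdot)\ne g(x_0,\cdot)$, because adding an independent nondegenerate variable changes the law of $q(U)$. If $\lambda_x\equiv1$, both structures have classical errors. ∎

**Proof of Theorem 2.2.** For bounded measurable $w$ with $\mathbb Ew(Z)=0$, define the signed measure

$$\zeta_w(A)=\mathbb E[w(Z)D\,\mathbf 1\{U\in A\}].$$

Condition (2.6) says that $(\zeta_w)$ is complete. Since $U$ and $Z$ are independent, replacing $D$ by $1-D$ changes $\zeta_w$ to $-\zeta_w$. With $\mu_{jw}=g(j,\cdot)_\#\zeta_w$, we obtain

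$$\mathbb E[w(Z)De^{isY}]=\phi_1(s)\mathcal F\mu_{1w}(s),\qquad-\mathbb E[w(Z)(1-D)e^{isY}]=\phi_0(s)\mathcal F\mu_{0w}(s).$$

Two observationally equivalent structures therefore satisfy (A.1), with $T=T_{01}$ and $m_j=\phi_j/\tilde\phi_j$.

Apply Lemma A.2. If (A) fails, then $g$ is of location–scale type. If in addition the errors are classical, (A.3) forces $\lambda=1$, so $g$ is of location type. Under either hypothesis of the theorem, (A) must hold. Hence the error laws agree, and the treatment maps agree by Lemma A.1(b).

Deconvolution now determines the law of $(D,Y^*)$, where $Y^*=g(D,U)$. This determines the law of

$$g(0,U)=(1-D)Y^*+D\,T^{-1}(Y^*).$$

Its quantile function is $g(0,\cdot)$, and $g(1,\cdot)=T\circ g(0,\cdot)$. ∎

**Proof of Theorem 2.3.** Relabel so that the QTE and the likelihood ratio are both increasing. Let $\xi_0,\xi_1$ be independent with a common law $\kappa$, and put $H(t)=\mathbb E\operatorname{sgn}(t+\xi_1-\xi_0)$. This function is odd and nondecreasing. Write $\Delta_x=g(x,u)-g(x,u')$. The concordance of $\mu_{x,v_1}*\kappa$ and $\mu_{x,v_0}*\kappa$ is

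$$\varrho_\kappa(x)=\iint_{u>u'}H(\Delta_x)\big\{c(u|v_1)c(u'|v_0)-c(u'|v_1)c(u|v_0)\big\}\,du\,du'.$$

The weight in braces is positive, and $0<\Delta_{x_0}<\Delta_{x_1}$.

Suppose $\varrho_\kappa(x_0)=\varrho_\kappa(x_1)$. Then $H(\Delta_{x_0})=H(\Delta_{x_1})$ for almost every pair $u>u'$. For each $t\in(0,|I_{x_1}|)$, the set of pairs with $\Delta_{x_0}<t<\Delta_{x_1}$ is open and nonempty: choose a pair with $\Delta_{x_1}=t$ and increase $u$ slightly. Hence $H$ is constant near $t$, and $t$ is outside the support of $\xi_0-\xi_1$. We have shown that

$$\varrho_\kappa(x_0)=\varrho_\kappa(x_1)\ \Longrightarrow\ \text{distinct support points of $\kappa$ are at least $|I_{x_1}|$ apart.}\tag{B.1}$$

(a) Without error, concordance is invariant under increasing maps and so does not depend on $x$. An atomless law has no isolated support points, so (B.1) with $\kappa=\nu$ gives the second claim.

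(b) By (2.2), $\tilde\mu_{x,v}=\mu_{x,v}*\kappa$ on $\mathcal S$. These are the rival's error-free outcome laws, so $\varrho_\kappa(x_0)=\varrho_\kappa(x_1)$.

If $|I_{x_1}|=\infty$, (B.1) makes $\kappa$ a point mass. Otherwise $|I_{x_0}|<|I_{x_1}|$, and a nondegenerate $\kappa$ would leave a gap in the support of $\mu_{x_0,v_0}*\kappa$. This is impossible, because $\tilde\mu_{x_0,v_0}$ has interval support. So $\kappa$ is a point mass, located at zero because both errors have mean zero.

Thus $\tilde\mu_{x,v}=\mu_{x,v}$ on $\mathcal S$. These laws have continuous distribution functions that increase strictly on $I_x$, so (2.3) determines the treatment map on each link. The last paragraph of the proof of Theorem 2.1(a) and (b) gives $\tilde\theta=\theta$. ∎

### Appendix C: Proofs of Results in Section 4

**Proof of Lemma 4.1.** Let $\tilde\theta\in\Theta$ be observationally equivalent to $\theta_0$. Its errors are ordinary smooth, so every $m_x=\phi_x/\tilde\phi_x$ is polynomially bounded. Lemma A.1 therefore applies to every link.

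Under Assumption 8(a), parts (c) and (d) of that lemma give the conclusion of Lemma A.2 on every link. The proof of Theorem 2.1(a) makes no other use of the rival's completeness, so $\tilde\theta=\theta_0$.

Under Assumption 8(b), there is a single ratio $m$, with kernel $k$, support $K$ and operator $M$. Take the link on which $T(y)-y$ is strictly monotone. If $T$ is affine, its slope differs from one, and (A.3) gives $m\equiv1$.

Otherwise $k=\sum_tc_t\delta_t$, and $S$ is an increasing permutation of $K$ with $c_{S(t)}=c_t$. For a sufficiently narrow test function with $\chi(0)=1$, we have $c_t=M\chi(-t)$, which tends to zero as $|t|\to\infty$. Each weight thus occurs at finitely many points. An increasing permutation of a finite set is the identity, so $S(t)=t$ on $K$. Consequently,

$$\tilde T(y+t)-(y+t)=T(y)-y\qquad(y\in I_0,\ t\in K).$$

Suppose $t<t'$ are consecutive points of $K$. By Lemma A.1(a), the closures of $I_0+t$ and $I_0+t'$ meet. The continuous function $\tilde T(z)-z$ is strictly monotone in the same direction on both intervals, hence on the interval they span. Yet it takes equal values at $y+t$ and $y+t'$, a contradiction. So $K$ is a single point and $m\equiv1$.

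The treatment maps now agree on every link by Lemma A.1(b), and $\tilde\theta=\theta_0$ follows as before. ∎

**Proof of Theorem 4.1.** By the extended continuous mapping theorem, $\phi_\theta(s|x,v)$ is jointly continuous in $(\theta,s,x,v)$. Let $G_n$ denote $\hat G_n$ computed with the true $V_j$. Put $G=\mathbb EG_n$ and $Q=\int|G|^2d\Gamma$.

Fix $(s,t)$. The summands are bounded by two and continuous on the compact metric space $\Theta$. The uniform law of large numbers gives $\sup_\Theta|G_n-G|\xrightarrow{p}0$.

Outside an event of arbitrarily small probability, $(X,V)$ lies in a compact subset of $\mathcal X\times(0,1)$. On a slightly larger compact set, the summands are uniformly continuous in $v$, uniformly in $(\theta,x,y)$. Together with boundedness and Assumption 7, this gives $\sup_\Theta|\hat G_n-G_n|\xrightarrow{p}0$. By dominated convergence,

$$\mathbb E\sup_\Theta|\hat Q_n-Q|\le4\int\mathbb E\sup_\Theta|\hat G_n-G|\,d\Gamma\longrightarrow0.$$

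The function $Q$ is continuous, and $Q(\theta_0)=0$. If $Q(\theta)=0$, continuity gives $G(\theta;s,t)=0$ for all $(s,t)$. Uniqueness of Fourier transforms then yields $\mathbb E[e^{isY}|X,V]=\phi_\theta(s|X,V)$ almost surely for each $s$. By Lemma 4.1, $\theta=\theta_0$.

Choose $\theta_n\in\Theta_n$ converging to $\theta_0$. Then

$$Q(\hat\theta_n)\le Q(\theta_n)+2\sup_\Theta|\hat Q_n-Q|\xrightarrow{p}0.$$

By compactness, $Q$ is bounded away from zero outside every neighborhood of $\theta_0$. Hence $d(\hat\theta_n,\theta_0)\xrightarrow{p}0$. ∎
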